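\documentclass[a4paper,12pt,leqno]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\gram}{\mathrm{Gram}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\sfT}{{\sf T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\CPSDR}{\mathrm{cpsd}\textnormal{-rank}}

\begin{document}
\title{Approximate correlation matrices, Clifford algebras, and sharp bounds
on completely positive semidefinite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prakash and Varvitsiotis proved that the factors in a matrix factorization of
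an extreme correlation matrix of rank $r$ generate a Clifford algebra, and so
have size at least $2^{\lfloor r/2\rfloor}$. We prove a version of this
theorem that allows an entrywise error $\eps$ and has the optimal dependence
on $r$ and $\eps$. For well-conditioned extreme points, each factor is within
$O(\sqrt{r\eps})$ of a Clifford representation, and the size is at least
$2^{r/2-1-O(r^2\eps)}$. For larger errors it remains exponential in $1/\eps$.
We deduce matching upper and lower bounds on the approximate completely
positive semidefinite rank of the associated matrices. We also show that
$\eps$-optimal strategies for XOR games need $\Theta(1/\eps)$ ebits in the
worst case, improving the lower bound $\Omega(\eps^{-1/5})$ of Ostrev and
Vidick. The same method gives an exact analogue of the Welch bound for
anticommutators.
\end{abstract}

\section{Introduction}

A real symmetric matrix is called {\em completely positive semidefinite}
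(cpsd) when it is the Gram matrix, in the trace inner product, of Hermitian
positive semidefinite (psd) matrices of a common size. The least possible size
is its $\CPSDR$. The first examples with large cpsd-rank came from the
{\em elliptope} $\calE_n$, whose elements are the {\em correlation matrices},
{\em i.e.}, the Gram matrices of $n$ real unit vectors. For $C\in\calE_n$ let
$P_C$ be the $2n\times 2n$ matrix with entries
\[
(P_C)_{(i,s),(j,t)}=\tfrac14(1+st\,C_{ij}),\qquad i,j\in[n],\quad s,t\in\{\pm1\}.
\]

\begin{theorem}[\cite{PV}; see also \cite{PSVW,GLL}]\label{thm:old}
If $C$ is an extreme point of $\calE_n$ of rank $r$, then $P_C$ is cpsd and
$\CPSDR(P_C)\ge 2^{\lfloor r/2\rfloor}$.
\end{theorem}

The rank of an extreme point satisfies $\binom{r+1}2\le n$. Equality holds for
the Gram matrix $C_r$ of the vectors
\begin{equation}\label{eq:Cr}
e_p\quad(1\le p\le r),\qquad (e_p+e_q)/\sqrt2\quad(1\le p<q\le r),
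\end{equation}
so this matrix gives the strongest instance of Theorem~\ref{thm:old}.

Theorem~\ref{thm:old} rests on exact algebraic identities. Our aim is to
determine how much of it survives a perturbation of the entries. Write
$\CPSDR_\eps(P)$ for the least cpsd-rank of a cpsd matrix that differs from
$P$ by at most $\eps$ in every entry. Logarithms are in base two.

\begin{theorem}\label{thm:cpsd}
There are absolute constants $c,c'>0$ such that, for $r\ge2$ and
$n=\binom{r+1}2$, the quantity $L=\log\CPSDR_\eps(P_{C_r})$ satisfies
\begin{align*}
\frac r2-c\,n\eps-1\ &\le\ L\ \le\ \frac r2-c'n\eps+c
 &&\text{for } 0\le\eps\le 1/r,\\
\frac{c'}{\eps}-1\ &\le\ L\ \le\ \frac c\eps+\log\log n
 &&\text{for } 1/r\le\eps\le1.
\end{align*}
\end{theorem}

Thus the bound of Theorem~\ref{thm:old} persists up to a constant factor
exactly when $\eps=O(1/n)$, and its exponent persists up to a factor $1-o(1)$
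exactly when $\eps=o(1/\sqrt n)$.

\paragraph{Main technical result.}
Let $E=\gram(a_1,\dots,a_n,b_1,\dots,b_m)$ for unit vectors that span $\R^r$.
An {\em $\eps$-factorization} of $E$ of size $d$ consists of Hermitian
$d\times d$ matrices $X_i,Y_j,K$ such that
\begin{equation}\label{eq:family}
X_i^2\preceq I,\qquad Y_j^2\preceq I,\qquad K\succeq0,\qquad \tr(K^2)=1,
\end{equation}
and the real part of $\gram(X_1K,\dots,X_nK,KY_1,\dots,KY_m)$ is entrywise
within $\eps$ of $E$. The matrix factorizations of \cite{PV} are
$0$-factorizations. The main result of that paper \cite[Theorem 1.2]{PV} is
that, for extreme $E$, their factors generate a Clifford algebra.

To allow errors we quantify extremality. For $\kappa\ge2$, call $E$
{\em $\kappa$-conditioned} if there is an orthonormal basis $e_1,\dots,e_r$
for which the following linear combinations exist, each with coefficients of
$\ell_1$-norm at most $\kappa$:
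\begin{itemize}
\item[$(a)$] every $a_i$ and every $b_j$ as a combination of the $e_p$;
\item[$(b)$] every $e_p$ as a combination of the $a_i$, and also of the $b_j$;
\item[$(c)$] every $\frac12(e_pe_q^\sfT+e_qe_p^\sfT)$ as a combination of the
matrices $a_ia_i^\sfT$ and $b_jb_j^\sfT$.
\end{itemize}
By a theorem of Li and Tam \cite{LT}, $E$ is extreme if and only if the
$a_ia_i^\sfT$ and $b_jb_j^\sfT$ together span the symmetric $r\times r$
matrices. Hence some $\kappa$ works precisely when $E$ is extreme and each of
the two families spans $\R^r$. For example,
$E_r=\left(\begin{smallmatrix}C_r&C_r\\C_r&C_r\end{smallmatrix}\right)$ is
$2$-conditioned.

Below, $\|\cdot\|$ is the Hilbert--Schmidt norm and $S$ is the von Neumann
entropy. The function $h$ is the binary entropy on $[0,\frac12]$, extended by
$h(x)=1$ for $x\ge\frac12$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $E$ be
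$\kappa$-conditioned of rank $r\ge2$, and set $\theta=\kappa^c\eps$. For every
$\eps$-factorization of $E$ of size $d$:
\begin{itemize}
\item[$(i)$] There are an isometry $V:\C^d\to\C^{D}$ and pairwise
anticommuting Hermitian unitaries $\Gamma_1,\dots,\Gamma_r$ on $\C^D$ such that
\[
\Big\|VX_iK-\sum_{p=1}^r a_i(p)\,\Gamma_pVK\Big\|^2\le r\theta
\qquad\text{for all } i\in[n].
\]
\item[$(ii)$] $\log d\ge r/2-1-r^2\theta$.
\item[$(iii)$] $\log d\ge S(K^2)\ge \ell\,(1-2h(\ell\theta))$ for every integer
$1\le\ell\le r/2$. In particular,
$S(K^2)\ge\frac12\lfloor\min\{r/2,\,1/(25\theta)\}\rfloor$.
\end{itemize}
\end{theorem}

We make three comments. First, at $\eps=0$ part $(iii)$ gives
$d\ge2^{\lfloor r/2\rfloor}$, as in \cite{PV}. Second, the orders $r\eps$,
$r^2\eps$ and $\min\{r,1/\eps\}$ in the three parts cannot be improved for
$E_r$; see Section~\ref{sec:cpsd}. Third, \cite{PV} asks only that the $a_i$
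span $\R^r$, although the $b_j$ do so as well in both of its applications.
Some two-sided hypothesis is needed here: if there are no $b_j$, then
$X_i=a_ie_0^\sfT+e_0a_i^\sfT$ and $K=e_0e_0^\sfT$, with $e_0$ a new basis
vector, form a $0$-factorization of size $r+1$.

For the normalized trace, the argument behind $(ii)$ gives an inequality with
no error term.

\begin{theorem}\label{thm:welch}
For all $d\times d$ Hermitian unitaries $X_1,\dots,X_n$ and every probability
vector $w$,
\[
\sum_{i,j=1}^n w_iw_j\,\frac1d\Big\|\frac{X_iX_j+X_jX_i}{2}\Big\|^2
\ \ge\ \frac1{1+2\log d}.
\]
Equality is attained whenever $d$ is a power of two.
\end{theorem}

The Welch bound \cite{Wel} states that
$\sum w_iw_j\la u_i,u_j\ra^2\ge1/k$ for unit vectors in $\R^k$. For odd $k$,
it is the special case of Theorem~\ref{thm:welch} in which the $X_i$ are
linear combinations of $k$ Clifford generators. The theorem says that
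arbitrary matrices of the same size come no closer to anticommuting.

\paragraph{Related work from quantum information theory.}
A {\em quantum correlation matrix} with local dimension $d$ has entries
$\tr(\rho(M_i\otimes N_j))$, where $\rho$ is a state on $\C^d\otimes\C^d$ and
$M_i,N_j$ are Hermitian contractions. An {\em XOR game} is a linear functional
on such matrices, and a strategy $(\rho,M_i,N_j)$ is {\em $\eps$-optimal} if
it attains at least $1-\eps$ times the supremum over all dimensions. The exact
theory is due to Tsirelson \cite{Tsi}.

Slofstra \cite{Slo11} introduced the games $\mathrm{CHSH}(r)$, recalled in
Section~\ref{sec:quantum}, and proved dimension lower bounds that are
polynomial in $1/\eps$. Ostrev \cite{Ost} described their near-optimal
strategies up to an error $O(r^2\sqrt\eps)$. The closest earlier result is
that of Ostrev and Vidick \cite{OV}. They showed that $\Omega(\eps^{-1/5})$
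ebits are needed for these games when $r$ is of order $\eps^{-1/5}$, and that
$O(1/\eps)$ ebits suffice for every XOR game. To our knowledge their exponent
has not been improved. We close this gap.

\begin{theorem}\label{thm:quantum}
There is an absolute constant $c>0$ such that the following hold for $r\ge2$.
\begin{itemize}
\item[$(i)$] The state of an $\eps$-optimal pure strategy for
$\mathrm{CHSH}(r)$ has entanglement entropy at least $c\min\{r,1/\eps\}-1$.
The same bound holds for $\log d$ when the state is mixed.
\item[$(ii)$] Let $d\ge2$ and $k=1+2\log d$. An $\eps$-optimal strategy for
$\mathrm{CHSH}(r)$ with a maximally entangled state of local dimension $d$ has
$\eps\ge\frac{r-k}{8k(r-1)}$. If $d$ is a power of two, there is such a
strategy with $\eps\le\frac1{8k}+\frac3{k^2}$.
\item[$(iii)$] Let $d(n,\eps)$ be the least local dimension in which every
$n\times n$ quantum correlation matrix can be approximated entrywise within
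$\eps$. Uniformly for $n\ge3$ and $0<\eps\le\frac14$,
\[
\log\big(2d(n,\eps)\big)=\Theta\big(\min\{\sqrt n,1/\eps\}+\log\log n\big).
\]
\end{itemize}
\end{theorem}

\paragraph{Further related work and open problems.}
An entrywise error $\eps$ produces anticommutators of norm about $\sqrt\eps$.
Moving one generator past $r$ others by the triangle inequality costs
$r\sqrt\eps$, which is useless beyond $\eps\approx r^{-2}$. This is also the
scale at which Chao, Reichardt, Sutherland and Vidick \cite{CRSV} separate
almost independent qubits in operator norm. We reach $\eps\approx r^{-1}$ by
using random words, along which the {\em squared} errors add.

Several of our tools are borrowed. The two estimates for random words are the
quantum union bound \cite{Gao,OVe} and the Markov type inequality for Hilbert
space \cite{Ball}. The isometry is the usual one from stability theory, as in
\cite{GH}. Part $(iii)$ of Theorem~\ref{thm:main} combines superdense coding
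\cite{BW} with Nayak's bound for random access codes \cite{Nay}, and part
$(ii)$ uses entropy production in a quantum Markov semigroup \cite{Spo}. The
Gaussian projection in our upper bounds appears in \cite{BOV,OV}.

Outside the family $P_C$, the cpsd-rank is unbounded already for matrices of
order ten \cite{Slo19,DPP}, and for general nonlocal games no computable bound
on the dimension exists \cite{JNVWY}. Our results concern correlation
matrices, where size $2^{O(\sqrt n)}$ always suffices and those constructions
do not apply. We do not determine the best constant in the bound
$\Theta(1/\eps)$ over all XOR games, nor whether $\log d$ can be replaced by
$S(K^2)$ in Theorem~\ref{thm:main}$(ii)$.

\subsection{Preliminaries}

\noindent{\bf Linear algebra.}
We regard the space $\calM_d$ of complex $d\times d$ matrices as a Hilbert
space with $\la M,N\ra=\tr(MN^*)$. Multiplying on either side by a matrix of
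operator norm $t$ increases $\|\cdot\|$ by a factor of at most $t$. An
{\em involution} is a Hermitian unitary. With the convention $\sgn(0)=1$, the
matrix $\sgn(M)$ is an involution for every Hermitian $M$. Under the
identification $\calM_d\cong\C^d\otimes\C^d$, a matrix $M$ of norm one defines
a pure state $[M]$, whose marginals are $MM^*$ and $(M^*M)^\sfT$.

\medskip\noindent{\bf Clifford algebras.}
For $k\ge2$ there are $k$ traceless, pairwise anticommuting involutions
$\gamma_1,\dots,\gamma_k$ of size $2^{\lfloor k/2\rfloor}$. For $u\in\R^k$ put
$\gamma(u)=\sum_pu(p)\gamma_p$, so that
$\gamma(u)\gamma(v)+\gamma(v)\gamma(u)=2\la u,v\ra I$.

\medskip\noindent{\bf Entropy.}
We use the standard properties of $S(\rho)=-\tr(\rho\log\rho)$ and of
$D(\rho\|\sigma)=\tr(\rho\log\rho-\rho\log\sigma)$; see \cite{Wat}. The
entropy is subadditive, and it is at most the Shannon entropy of the diagonal
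in any orthonormal basis. Measurements and partial traces increase neither $D$
nor the Holevo quantity $S(\Ex\rho_x)-\Ex S(\rho_x)$ of an ensemble.

Suppose that a uniformly random $x\in\{\pm1\}^r$ is encoded in a state
$\rho_x$ of a system $Q$, and that for each $p$ some measurement returns $x_p$
with average error probability $\pi_p$. Nayak's bound \cite{Nay} is
\begin{equation}\label{eq:nayak}
S(\Ex\rho_x)\ \ge\ I(x:Q)\ \ge\ \sum_pI(x_p:Q)\ \ge\
r\Big(1-h\Big(\frac1r\sum_p\pi_p\Big)\Big).
\end{equation}
The second step uses the chain rule and the independence of the bits. The
third uses Fano's inequality and the concavity of $h$.

\section{Extreme points, random words, and approximate factorizations}

\subsection{Extreme correlation matrices and almost anticommuting involutions}

We will use only one consequence of being an $\eps$-factorization. List the
vectors $a_i,b_j$ as $w_1,\dots,w_{n+m}$ and the matrices $X_iK,KY_j$ as
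$W_1,\dots,W_{n+m}$. A family satisfying \eqref{eq:family} is
{\em $\eps$-consistent} with $E$ if $\|W_l\|^2\ge1-\eps$ for all $l$ and, for
real $\mu$,
\[
\sum_l\mu_lw_l=0\quad\Longrightarrow\quad
\Big\|\sum_l\mu_lW_l\Big\|^2\le\eps\|\mu\|_1^2.
\]
Expanding the square shows that an $\eps$-factorization is $\eps$-consistent.
The next lemma is a quantitative form of the argument with quadratic maps in
\cite{Tsi,PV}.

\begin{lemma}\label{lem:round}
Suppose that $X_i,Y_j,K$ is $\eps$-consistent with a $\kappa$-conditioned
matrix $E$. There are involutions $A_p,B_p$ $(p\in[r])$ such that the matrices
\[
A_pK-KB_p,\qquad (A_pA_q+A_qA_p)K\quad(p\ne q),\qquad
X_iK-\sum_pa_i(p)A_pK
\]
all have norm at most $\kappa^{O(1)}\sqrt\eps$. If $e_p=a_i$, we may take
$A_p=\sgn(X_i)$.
\end{lemma}

\begin{proof}
Write $M\approx N$ if $\|M-N\|\le\kappa^{O(1)}\sqrt\eps$. Take expressions
$e_p=\sum_i\mu_{pi}a_i=\sum_j\nu_{pj}b_j$ as in $(b)$, using the trivial one
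if $e_p=a_i$. Set
\[
G_p=\sum_i\mu_{pi}X_i,\quad H_p=\sum_j\nu_{pj}Y_j,\quad
G(x)=\sum_px(p)G_p,\quad H(x)=\sum_px(p)H_p.
\]
If $\|x\|_1\le\kappa$, then $G(x)$ and $H(x)$ have operator norm at most
$\kappa^2$, and consistency gives $G(x)K\approx KH(x)$. By $(a)$, it also
gives $X_iK\approx G(a_i)K$ and $KY_j\approx G(b_j)K$. Next,
$\|(I-X_i^2)K\|^2\le\tr((I-X_i^2)K^2)\le\eps$, and likewise $KY_j^2\approx K$.
Therefore
\begin{align*}
G(a_i)^2K&\approx G(a_i)KH(a_i)\approx X_iKH(a_i)\approx X_i^2K\approx K,\\
G(b_j)^2K&\approx G(b_j)KY_j\approx KY_j^2\approx K.
\end{align*}
So the linear map $Z\mapsto\sum_{p,q}Z_{pq}G_pG_qK-\tr(Z)K$ takes a value
$\approx0$ at each $a_ia_i^\sfT$ and each $b_jb_j^\sfT$. By $(c)$,
\[
G_p^2K\approx K,\qquad (G_pG_q+G_qG_p)K\approx0\quad(p\ne q).
\]
Also $KH_p^2\approx G_pKH_p\approx G_p^2K\approx K$.

Let $A_p=\sgn(G_p)$ and $B_p=\sgn(H_p)$. Since $|t-\sgn(t)|\le|t^2-1|$ for
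real $t$, we have $A_pK\approx G_pK\approx KH_p\approx KB_p$. This gives the
first and third estimates. The second follows from
$A_pA_qK\approx A_pKH_q\approx G_pKH_q\approx G_pG_qK$.
\end{proof}

A {\em system} of rank $r\ge2$ consists of $d\times d$ involutions $A_p,B_p$
$(p\in[r])$ and a psd matrix $K$ with $\|K\|=1$. We attach to it the numbers
\[
\alpha_p=\|A_pK-KB_p\|^2,\qquad
\beta_{pq}=\|(A_pA_q+A_qA_p)K\|^2\quad(p\ne q),
\]
the sums $\alpha=\sum_p\alpha_p$ and $\beta_p=\sum_{q\ne p}\beta_{pq}$, and
the {\em defect}
\[
\delta=\frac1r\sum_p\alpha_p+\frac1{r(r-1)}\sum_{p\ne q}\beta_{pq}.
\]
Note that $\frac1r\sum_p(\alpha+\beta_p)\le r\delta$.

\subsection{Random words}

For a word $\omega=(q_1,\dots,q_k)$ in the alphabet $[r]$ and operators
$U_1,\dots,U_r$, write $U_\omega=U_{q_k}\cdots U_{q_1}$. A subset of $[r]$ is
read as a word in increasing order. We call a random word
{\em $\lambda$-diffusive} if
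\[
\Ex\|U_\omega v-v\|^2\le\lambda\sum_{q=1}^r\|U_qv-v\|^2
\]
for all involutions $U_q$ on a finite-dimensional Hilbert space and all
vectors $v$. The following facts are known \cite{Gao,OVe,Ball}; proofs are
included in the Appendix.

\begin{lemma}\label{lem:diffusive}
For $0\le p\le r$, a uniformly random subset of $[p]$ is $1$-diffusive. A word
with independent uniform letters, whose length is Poisson with mean $t$, is
$(t/r)$-diffusive.
\end{lemma}

Given a system, define involutions on $\calM_d$ by $U_p(M)=A_pMB_p$. Let
$\chi_p(\omega)=(-1)^j$, where $j$ is the number of letters of $\omega$
different from $p$. If the $A_q$ anticommuted exactly, this would be the sign
acquired by moving $A_p$ through $A_\omega$.

\begin{lemma}\label{lem:words}
For every system and every $\lambda$-diffusive word $\omega$,
\begin{align}
\Ex\|A_\omega K-KB_\omega\|^2&\le\lambda\alpha,\label{eq:w1}\\
\Ex\|A_\omega A_pK-\chi_p(\omega)A_pA_\omega K\|^2
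 &\le5\lambda(\alpha+\beta_p),\label{eq:w2}\\
\frac1r\sum_p\Ex\|U_p(A_\omega K)-\chi_p(\omega)A_\omega K\|^2
 &\le(10\lambda r+2)\delta.\label{eq:w3}
\end{align}
\end{lemma}

\begin{proof}
We have $U_\omega(M)=A_\omega MB_\omega^*$ and $\|U_q(K)-K\|^2=\alpha_q$. So
\eqref{eq:w1} is the defining inequality with $v=K$.

For \eqref{eq:w2}, take $v=A_pK$ and use the involutions $U_p$ and $-U_q$
$(q\ne p)$. Here $\|U_pv-v\|=\sqrt{\alpha_p}$, while for $q\ne p$,
\[
\|-U_qv-v\|=\|A_qA_pK+A_pKB_q\|\le\sqrt{\beta_{pq}}+\sqrt{\alpha_q}.
\]
It follows that
\[
\Ex\|A_\omega A_pK-\chi_p(\omega)A_pKB_\omega\|^2
\le\lambda\big(\sqrt{\beta_p}+\sqrt\alpha\big)^2.
\]
By \eqref{eq:w1} and Minkowski's inequality, the left side of \eqref{eq:w2} is
at most $\lambda(\sqrt{\beta_p}+2\sqrt\alpha)^2\le5\lambda(\alpha+\beta_p)$.

Finally, the norm in \eqref{eq:w3} equals
$\|A_\omega KB_p-\chi_p(\omega)A_pA_\omega K\|$. This exceeds the norm in
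\eqref{eq:w2} by at most $\sqrt{\alpha_p}$, so its mean square is at most
$10\lambda(\alpha+\beta_p)+2\alpha_p$. Now average over $p$.
\end{proof}

By \eqref{eq:w3}, measuring $U_p$ in the state $[A_\omega K]$ reveals
$\chi_p(\omega)$ with high probability. This forces $K^2$ to have large
entropy.

\begin{lemma}\label{lem:entropy}
A system of rank $r$ and defect $\delta$ satisfies
$S(K^2)\ge\ell(1-2h(6\ell\delta))$ for every integer $1\le\ell\le r/2$.
\end{lemma}

\begin{proof}
Restricting to a uniformly random set of $2\ell$ indices gives a system of
expected defect $\delta$. Since $h$ is nondecreasing, we may assume that
$r=2\ell$. We may also assume that $3r\delta\le\frac12$, as otherwise the
bound is negative.

Let $J$ be a uniformly random subset of $[r]$. The signs $\chi_p(J)$ are
independent and uniform, because for even $r$ the $r\times r$ matrix with zero
diagonal and ones elsewhere is its own inverse over $\mathbb F_2$. Measuring
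$U_p$ in the state $[A_JK]$ fails to return $\chi_p(J)$ with probability
$\frac14\|U_p(A_JK)-\chi_p(J)A_JK\|^2$. By \eqref{eq:w3}, the average of this
over $J$ and $p$ is at most $3r\delta$. The state $\Ex[A_JK]$ has marginals
$\sigma=\Ex(A_JK^2A_J^*)$ and $(K^2)^\sfT$. Hence \eqref{eq:nayak} and
subadditivity give
\begin{equation}\label{eq:dense}
r(1-h(3r\delta))\le S(\sigma)+S(K^2).
\end{equation}

To bound $S(\sigma)$, put $M_J=A_JKB_J^*$ and $\tau=\Ex[M_J]$. The first
marginal of $[M_J]$ is $A_JK^2A_J^*$, so monotonicity of the Holevo quantity
yields $S(\sigma)-S(K^2)\le S(\tau)$. The state $\tau$ is supported on a space
of dimension at most $2^r$ that contains $M_\emptyset=K$. Using
$|z|^2\ge2\,\mathrm{Re}\,z-1$ and \eqref{eq:w1}, its diagonal entry at $K$ is
\[
\Ex|\la M_J,K\ra|^2\ge1-\Ex\|M_J-K\|^2\ge1-r\delta.
\]
Therefore $S(\tau)\le h(r\delta)+r^2\delta\le rh(r\delta)$, where we used
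$r\ge2$ and $h(x)\ge2x$ on $[0,\frac12]$. Substituting in \eqref{eq:dense}
gives $2S(K^2)\ge r(1-2h(3r\delta))$.
\end{proof}

\subsection{Entropy production}

For small $\delta$, the function $h$ in Lemma~\ref{lem:entropy} costs a
logarithmic factor. To avoid it we follow the entropy in continuous time. Let
\[
g(x)=x\log\frac{1+x}{1-x}\quad(0\le x<1),\qquad g(x)=0\quad(x<0),\qquad
g(1)=\infty.
\]
This function is convex and nondecreasing. For $0<s\le1$ and $\eta>0$,
\begin{equation}\label{eq:integral}
\int_0^\infty g(se^{-2\eta t})\,dt
=\frac1{2\eta}\int_0^s\log\frac{1+x}{1-x}\,dx
=\frac1\eta\Big(1-h\Big(\frac{1-s}2\Big)\Big).
\end{equation}

\begin{lemma}\label{lem:production}
Let $W_j,T_j$ be involutions on $\C^N$ with $W_jT_j=-T_jW_j$, and let $w$ be a
probability vector. Suppose that the states $\rho_t$ satisfy
$\dot\rho_t=\sum_jw_jW_j\rho_tW_j-\rho_t$, and put
$m(t)=\sum_jw_j\tr(T_j\rho_t)$. Then
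\[
\log N\ge\int_0^\infty g(m(t))\,dt.
\]
\end{lemma}

\begin{proof}
Fix $0<s<1$. The states $\sigma_t=s\rho_t+(1-s)I/N$ are positive definite and
solve the same equation. Hence
\[
\frac{d}{dt}S(\sigma_t)=-\tr(\dot\sigma_t\log\sigma_t)
=\sum_jw_jD(W_j\sigma_tW_j\,\|\,\sigma_t).
\]
As $T_j$ is traceless, its expectation is $x_j=s\,\tr(T_j\rho_t)$ in the state
$\sigma_t$, and it is $-x_j$ in the state $W_j\sigma_tW_j$. Measuring $T_j$
shows that the $j$th relative entropy is at least
$x_j\log\frac{1+x_j}{1-x_j}\ge g(x_j)$. By convexity,
$\frac d{dt}S(\sigma_t)\ge g(sm(t))$. Integrate, use $0\le S\le\log N$, and
let $s$ increase to $1$.
\end{proof}

In both applications the space is $\calM_d\otimes\C^2$, so $N=2d^2$. Given
$d\times d$ involutions $A_j,B_j$ and a matrix $K$ of norm one, put
$L_j(M)=A_jM$ and $U_j(M)=A_jMB_j$, and take
\begin{equation}\label{eq:setup}
W_j=L_j\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
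T_j=U_j\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\rho_0=[K]\otimes\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\end{equation}
Then $W_j$ and $T_j$ anticommute, since $L_j$ and $U_j$ commute. Let $\omega$
have independent letters with law $w$, and let its length $|\omega|$ be
Poisson with mean $t$. The solution of the equation is
$\rho_t=\Ex(W_\omega\rho_0W_\omega^*)$, so
\begin{equation}\label{eq:mj}
\tr(T_j\rho_t)=\Ex\,(-1)^{|\omega|}\la U_j(A_\omega K),A_\omega K\ra.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:welch}]
Denote the left side by $\eta$; the terms with $i=j$ show that $\eta>0$. Use
\eqref{eq:setup} with $A_j=B_j=X_j$ and $K=I/\sqrt d$. The map
$\Phi(M)=\sum_iw_iX_iMX_i$ is self-adjoint on $\calM_d$, and \eqref{eq:mj}
becomes
\[
\tr(T_j\rho_t)=\frac1d\big\la e^{-t(I+\Phi)}(X_j),X_j\big\ra.
\]
Expanding the squares in $\eta$ gives
$\frac1d\sum_jw_j\la(I+\Phi)(X_j),X_j\ra=2\eta$. By the spectral theorem and
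Jensen's inequality, $m(t)\ge e^{-2\eta t}$. Now Lemma~\ref{lem:production}
and \eqref{eq:integral} give $\log(2d^2)\ge1/\eta$.

For $d=2^k$, equality holds for $2k+1$ anticommuting involutions with equal
weights.
\end{proof}

\begin{lemma}\label{lem:dimension}
A system of rank $r$ and defect $\delta$ satisfies
$\log d\ge r/2-1-O(r^2\delta)$.
\end{lemma}

\begin{proof}
We may assume $\delta<1$. Use \eqref{eq:setup} with equal weights. For a unit
vector $v$ and a sign $\chi$ we have
$\la U_pv,v\ra=\chi(1-\frac12\|U_pv-\chi v\|^2)$. The sign
$(-1)^{|\omega|}\chi_p(\omega)$ is the parity of the number of occurrences of
$p$ in $\omega$, and so has mean $e^{-2t/r}$. Thus \eqref{eq:mj} and
\eqref{eq:w3}, with $\lambda=t/r$, give
\[
m(t)\ge e^{-2t/r}-(5t+1)\delta\ge(1-\delta)e^{-2t/r}-6t\delta.
\]
The last step uses $1\le e^{-2t/r}+t$. Since $g$ is convex and nondecreasing,
for $t>0$ we obtain
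\[
g(m(t))\ge g\big((1-\delta)e^{-2t/r}\big)-6t\delta\,g'(e^{-2t/r}).
\]
The integral $\int_0^\infty u\,g'(e^{-u})\,du$ is finite, because $g'(e^{-u})$
is $O(1/u)$ near zero and $O(e^{-u})$ at infinity. So
Lemma~\ref{lem:production} and \eqref{eq:integral} yield
\[
1+2\log d\ge r-rh(\delta/2)-O(r^2\delta).
\]
Gibbs' inequality, applied with the distribution proportional to $(2^{-r},1)$,
gives $h(x)\le rx+\log(1+2^{-r})$. Hence $rh(\delta/2)\le r^2\delta/2+1$, and
the lemma follows.
\end{proof}

\subsection{Proof of the main technical result}

We prove Theorem~\ref{thm:main} in the following form, which is the one needed
for the applications.

\begin{theorem}\label{thm:consistent}
The conclusions of Theorem~\ref{thm:main} hold for every family that is
$\eps$-consistent with $E$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:round} provides a system, with the same matrix $K$, in which
all $\alpha_p$ and $\beta_{pq}$ are at most $\kappa^{O(1)}\eps$. Parts $(ii)$
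and $(iii)$ follow from Lemmas~\ref{lem:dimension} and~\ref{lem:entropy}. The
last assertion of $(iii)$ uses $h(1/25)<\frac14$.

For $(i)$, let $\{f_J\}_{J\subseteq[r]}$ be an orthonormal basis of
$\C^{2^r}$ and define
\[
Vx=2^{-r/2}\sum_JA_Jx\otimes f_J,\qquad
\Gamma_p(x\otimes f_J)=(-1)^{|J\cap[p-1]|}\,x\otimes f_{J\triangle\{p\}}.
\]
Then $V$ is an isometry and the $\Gamma_p$ are anticommuting involutions. Fix
$p$ and write $J'=J\cap[p-1]$. We have $A_J=A_{J\setminus J'}A_{J'}$ and
$A_{J\triangle\{p\}}=A_{J\setminus J'}A_pA_{J'}$. Cancelling the unitary
$A_{J\setminus J'}$ and applying \eqref{eq:w2} to the random subset $J'$, we get
\[
\|VA_pK-\Gamma_pVK\|^2
=\Ex\|A_{J'}A_pK-(-1)^{|J'|}A_pA_{J'}K\|^2
\le5(\alpha+\beta_p)\le\kappa^{O(1)}r\eps.
\]
Since $\|a_i\|_1\le\kappa$, the third estimate of Lemma~\ref{lem:round} now
gives $(i)$.
\end{proof}

\section{Cpsd matrices and their approximate cpsd-rank}\label{sec:cpsd}

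We first construct approximate factorizations. Suppose that
$C=\sum_lw_l\gram(u^l_1,\dots,u^l_n)$ is a convex combination, with unit
vectors $u_i^l\in\R^{k_l}$ and $k_l\ge2$. Put $d_l=2^{\lfloor k_l/2\rfloor}$
and
\begin{equation}\label{eq:mixture}
X_i=\bigoplus_l\gamma(u_i^l),\qquad K=\bigoplus_l\sqrt{w_l/d_l}\;I_{d_l}.
\end{equation}
Then $K$ commutes with each $X_i$, and $\tr(KX_iKX_j)=C_{ij}$ and
$\tr(K^2X_i)=0$. With $Y_i=X_i$ this is a $0$-factorization of
$\left(\begin{smallmatrix}C&C\\C&C\end{smallmatrix}\right)$ of size
$\sum_ld_l$. Moreover, the psd matrices $K(I\pm X_i)/2$ have Gram matrix
$P_C$. So it suffices to approximate correlation matrices by short mixtures of
correlation matrices of low rank. For small errors, two terms are enough.

\begin{lemma}\label{lem:two}
Let $r\ge128$ and let $1\le k\le r/2$ be a power of two. Then $C_r$ is
entrywise within $O(k/r^2)$ of the average of two correlation matrices of rank
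at most $r-k$.
\end{lemma}

\begin{proof}
Let $q=\lfloor r/(2k)\rfloor\ge r/(4k)$ and $\sigma=1/(q\sqrt k)$, so that
$\sigma^2\le16k/r^2\le1/16$. Let $T$ be $\sigma$ times the Kronecker product
of a $k\times k$ Hadamard matrix and the $q\times q$ all-ones matrix. It has
$k$ singular values equal to one, and the others vanish. Pad
$\left(\begin{smallmatrix}0&T\\T^\sfT&0\end{smallmatrix}\right)$ with zeros to
an $r\times r$ matrix $R$. Then $I+R$ and $I-R$ are psd of rank $r-k$.

For vectors $u,v$ from \eqref{eq:Cr} we have $|u^\sfT Rv|\le2\sigma\le\frac12$.
Let $u^\pm$ be the unit vector in the direction of $(I\pm R)^{1/2}u$. Then
$\la u^\pm,v^\pm\ra=F(\pm1)$, where
\[
F(t)=\frac{\la u,v\ra+t\,u^\sfT Rv}{\sqrt{(1+t\,u^\sfT Ru)(1+t\,v^\sfT Rv)}}.
\]
On $[-1,1]$ we have $F''=O(\sigma^2)$. Hence
$\frac12(F(1)+F(-1))=\la u,v\ra+O(\sigma^2)$.
\end{proof}

For larger errors we use Gaussian projections, following \cite{BOV,OV}. The
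proof is in the Appendix.

\begin{lemma}\label{lem:gauss}
Let $n\ge2$ and $0<\eps\le1$. Every $C\in\calE_n$ is entrywise within $\eps$
of an average of $O(\eps^{-2}\log n)$ correlation matrices of rank at most
$\lceil4/\eps\rceil$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cpsd}]
The second upper bound follows from Lemma~\ref{lem:gauss} and
\eqref{eq:mixture}. For the first, let $c_1\ge2$ be a valid constant in
Lemma~\ref{lem:two}. If $r\ge128$ and $r^2\eps\ge c_1$, take for $k$ the
largest power of two not exceeding $r^2\eps/c_1$. Then $k\le r/2$, and
\eqref{eq:mixture} gives $L\le1+r/2-r^2\eps/(4c_1)$. In the remaining cases
$n\eps=O(1)$, and the exact factorization of size $2^{\lfloor r/2\rfloor}$
suffices.

For the lower bounds we may assume $\eps\le\frac18$, after adjusting $c$ and
$c'$. Let $P^i_\pm$ be psd matrices of size $d$ whose Gram matrix is within
$\eps$ of $P_{C_r}$. Put $K_i=P^i_++P^i_-$ and $T_i=P^i_+-P^i_-$. Then
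\begin{equation}\label{eq:KT}
|\la K_i,K_j\ra-1|\le4\eps,\qquad
|\la T_i,T_j\ra-(C_r)_{ij}|\le4\eps,\qquad
\la P^i_+,P^i_-\ra\le\eps.
\end{equation}
In particular, $K=K_1/\|K_1\|$ satisfies $\|K-K_i\|=O(\sqrt\eps)$ for all $i$.

Let $T_i^\pm$ be the positive and negative parts of $T_i$, and put
$N_i=P^i_+-T_i^+=P^i_--T_i^-$. Since $\la T_i^+,T_i^-\ra=0$, we have
$\la N_i,T_i^\pm\ra=\la P^i_\mp,T_i^\pm\ra\ge0$. Expanding
$\la P^i_+,P^i_-\ra$ therefore gives $\|N_i\|^2\le\eps$. As
$K_i=|T_i|+2N_i$, the matrix $K$ is within $O(\sqrt\eps)$ of every $|T_i|$.

Set $X_i=Y_i=\sgn(T_i)$. Then $X_iK$ and $KY_i$ have norm one and lie within
$O(\sqrt\eps)$ of $T_i$. By the second estimate in \eqref{eq:KT}, this family
is $O(\eps)$-consistent with $E_r$. Theorem~\ref{thm:consistent} applies with
$\kappa=2$, and parts $(ii)$ and $(iii)$ give the two lower bounds.
\end{proof}

The same constructions show that Theorem~\ref{thm:main} is sharp for $E_r$.
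Lemma~\ref{lem:two} matches the loss $r^2\eps$ in $(ii)$, and
Lemma~\ref{lem:gauss} matches the order $1/\eps$ in $(iii)$ up to an additive
$\log\log n$.

To see that $(i)$ is sharp, apply Lemma~\ref{lem:two} with $r/4<k\le r/2$.
Give each of its two matrices weight $w/2$, and give $C_r$ weight $1-w$. Then
\eqref{eq:mixture} is an $O(w/r)$-factorization of $E_r$. Let $X_p$ be the
factor belonging to $e_p$, and let $\Pi$ project onto the first summand. For
any $V$ and $\Gamma_p$ as in $(i)$, the $r$ matrices $\Gamma_pVK\Pi$ have
squared norm $w/2$ and are orthogonal for $\mathrm{Re}\la\cdot,\cdot\ra$. The
matrices $VX_pK\Pi$ span a real space of dimension at most $r-k$. Hence
$\sum_p\|VX_pK-\Gamma_pVK\|^2\ge kw/2$, and some term is at least $w/8$.

\section{Relation to the work of Ostrev and Vidick}\label{sec:quantum}

By the Schmidt decomposition, a strategy with a pure state can be put in a
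form where its correlations are
\begin{equation}\label{eq:corr}
\tr(KX_iKY_j)=\la X_iK,KY_j\ra,
\end{equation}
with $X_i,Y_j,K$ as in \eqref{eq:family}. The size is the Schmidt rank and the
entanglement entropy is $S(K^2)$. Conversely, every such family arises from a
strategy. If the state is mixed with local dimension $d$, we purify it and
give the extra system to the second party. The Schmidt rank is then at most
$d$, so \eqref{eq:corr} again holds with size at most $d$.

In $\mathrm{CHSH}(r)$ the first party has observables $X_p$ $(p\in[r])$ and
the second has observables $Y^\pm_{pq}$ $(p<q)$. Up to normalization, the game
is the average over $p<q$ of
\[
\calB_{pq}=\frac12\sum_\pm
\Big\la\frac{X_p\pm X_q}{\sqrt2}K,\ KY^\pm_{pq}\Big\ra.
\]
Its optimal value is one, attained by Clifford generators.

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
$(i)$ Put $\eps_{pq}=1-\calB_{pq}$; these numbers have average at most $\eps$.
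Expanding the squares gives
\[
4\eps_{pq}=\sum_\pm\Big\|\frac{X_p\pm X_q}{\sqrt2}K-KY^\pm_{pq}\Big\|^2
+\sum_{i\in\{p,q\}}\big(1-\|X_iK\|^2\big)
+\sum_\pm\big(1-\|KY_{pq}^\pm\|^2\big).
\]
All terms are nonnegative. So $X_p,X_q,Y^\pm_{pq},K$ is
$4\eps_{pq}$-consistent with the Gram matrix of $e_1,e_2$ and
$(e_1\pm e_2)/\sqrt2$, which is $2$-conditioned.

Let $A_p=\sgn(X_p)$. Lemma~\ref{lem:round}, applied to the pair $\{p,q\}$,
gives $\beta_{pq}=O(\eps_{pq})$. It also gives an involution $B_p^{(q)}$ with
$\|A_pK-KB_p^{(q)}\|^2=O(\eps_{pq})$. Let $B_p$ be the best of these as $q$
varies. The resulting system has defect $O(\eps)$, and Lemma~\ref{lem:entropy}
gives the claim. A mixed state has a pure component that does at least as well
in the game, which gives the bound on $\log d$.

\medskip
$(ii)$ Here $K=I/\sqrt d$. The value is affine in each $X_p$, so we may assume
that the $X_p$ are involutions. Put $Z=\frac12(X_pX_q+X_qX_p)$, so that
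$(X_p\pm X_q)^2=2(I\pm Z)$. Then
\[
\calB_{pq}\le\frac1{2d}\tr\big(\sqrt{I+Z}+\sqrt{I-Z}\big)
\le1-\frac{\|Z\|^2}{8d}.
\]
Theorem~\ref{thm:welch} with equal weights now gives
$\frac1r+\frac{r-1}r\,8\eps\ge\frac1k$, which is the lower bound.

For the upper bound, choose independent uniform unit vectors $u_p\in\R^k$ and
take $X_p=\gamma(u_p)$ and $Y^\pm_{pq}=\sgn(X_p\pm X_q)$. With
$z=\la u_p,u_q\ra$ we get
\[
\calB_{pq}=\tfrac12\big(\sqrt{1+z}+\sqrt{1-z}\big)\ge1-z^2/8-z^4.
\]
It remains to note that $\Ex z^2=1/k$ and $\Ex z^4\le3/k^2$.

\medskip
$(iii)$ By Tsirelson's theorem \cite{Tsi}, the $n\times n$ quantum correlation
matrices are the off-diagonal blocks of the matrices $E\in\calE_{2n}$. By
Carath\'eodory's theorem, such an $E$ is a mixture of at most $4n^2$ extreme
points, each of rank at most $2\sqrt n$. Applying \eqref{eq:mixture} to this
mixture, or to the one in Lemma~\ref{lem:gauss}, gives the upper bound.

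For the lower bound, let $r$ be maximal with $\binom{r+1}2\le n$, and extend
$C_r$ to order $n$ by repeating vectors. Suppose that \eqref{eq:corr}
approximates this matrix within $\eps$, and discard the repeated indices. Then
$X_iK$ and $KY_i$ have norm at least $1-\eps$, and $\|X_iK-KY_i\|^2\le2\eps$.
If $\mu$ is a linear relation among the vectors \eqref{eq:Cr}, the matrices
$x=\sum\mu_iX_iK$ and $y=\sum\mu_iKY_i$ satisfy
\[
\|x\|^2\le\|x-y\|^2+2\la x,y\ra\le4\eps\|\mu\|_1^2.
\]
A relation involving both families reduces to this case on replacing each
$KY_i$ by $X_iK$. So the family is $O(\eps)$-consistent with $E_r$, and
Theorem~\ref{thm:consistent} gives
$\log(2d)=\Omega(\min\{\sqrt n,1/\eps\})$.

Finally, suppose that \eqref{eq:corr} approximates the identity matrix. For
$i\ne j$,
\[
\|X_iK-X_jK\|\ge\la X_iK-X_jK,KY_i\ra\ge1-2\eps\ge\tfrac12.
\]
These $n$ matrices lie in the unit ball of a real space of dimension $2d^2$,
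so comparing volumes gives $n\le5^{2d^2}$. Hence
$\log(2d)=\Omega(\log\log n)$.
\end{proof}

\appendix
\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:diffusive}}

\begin{proof}
For a random subset of $[p]$, consider the orthogonal projections
$\Pi_q=(I+U_q)/2$, and set $v_0=v$ and $v_q=\Pi_qv_{q-1}$. By independence,
$\Ex U_\omega v=v_p$. Hence
$F:=\Ex\|U_\omega v-v\|^2=2\,\mathrm{Re}\la v-v_p,v\ra$. The increments
$z_q=v_{q-1}-v_q=(I-\Pi_q)v_{q-1}$ satisfy
\[
\sum_{q\le p}\|z_q\|^2=\|v\|^2-\|v_p\|^2=F-\|v-v_p\|^2\le F.
\]
Since $2(I-\Pi_q)v=v-U_qv$, the Cauchy--Schwarz inequality gives
\[
F=\sum_{q\le p}\mathrm{Re}\la z_q,v-U_qv\ra
\le\sqrt F\,\Big(\sum_{q}\|U_qv-v\|^2\Big)^{1/2}.
\]
This proves the first claim.

For the Poisson word, $\Ex U_\omega=e^{-t\Lambda}$, where
$\Lambda=I-\frac1r\sum_qU_q$ is psd. Therefore
\[
\Ex\|U_\omega v-v\|^2=2\la(I-e^{-t\Lambda})v,v\ra
\le2t\la\Lambda v,v\ra=\frac tr\sum_q\|U_qv-v\|^2.\qedhere
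\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
Write $C=\gram(u_1,\dots,u_n)$ and let $k=\lceil4/\eps\rceil$. Let $G$ have
$k$ rows and independent standard Gaussian entries, and put $x_i=Gu_i$. With
$\nu=\Ex\|x_i\|/k$, write $x_i/\|x_i\|=\nu x_i+y_i$. Then
$\Ex\la y_i,x_i\ra=0$. As $\Ex(x_j\mid x_i)=C_{ij}x_i$, we also have
$\Ex\la y_i,x_j\ra=0$ for all $j$. By the Gaussian Poincar\'e inequality,
\[
\Ex\|y_i\|^2=1-k\nu^2=\mathrm{Var}(\|x_i\|)/k\le1/k.
\]
So the Gram matrix of the unit vectors $x_i/\|x_i\|$ has expected entries
$k\nu^2C_{ij}+\Ex\la y_i,y_j\ra$, and these are within $2/k\le\eps/2$ of
$C_{ij}$.

Average $N$ independent copies of this Gram matrix. By Hoeffding's inequality,
the probability that some entry deviates from its mean by more than $\eps/2$
is at most $2n^2e^{-N\eps^2/8}$. This is less than one for some
$N=O(\eps^{-2}\log n)$.
\end{proof}

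\end{document}
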